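# The Least Prescribed Time in Extremum Seeking for Integrator Chains with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time extremum seeking lets the user choose when the optimum is reached. We determine how early this can be when the input is bounded. The plant is a chain of $r\ge2$ integrators with an $m$-dimensional input of norm at most $U$. It starts at rest, within distance $R$ of the minimizer of an unknown strongly convex cost with condition number $\kappa$. For deterministic controllers and noise-free measurements, the least feasible time is $(R/U)^{1/r}d^{E+o(1)}$ as $d=\min\{m,\sqrt\kappa\}\to\infty$. The exponent $E$ is an explicit piecewise linear function of $\ln\ln\kappa/\ln d$ with infinitely many corners. For a double integrator it rises from $1/4$ to $3/4$, with corners at $\ln\kappa=m,\ m^{1/5},\ m^{1/15},\ m^{1/37},\dots$ The lower bound holds even if all derivatives of the cost are measured and accuracy $R/2$ suffices. The matching controller reads only cost values and converges exactly.

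## 1. Introduction

Extremum seeking control (ESC) steers a plant to the minimizer of a cost that can be measured but is not known. Its modern stability theory began with Krstić and Wang (2000). Recent designs add a deadline, using gains and dither frequencies that grow as the deadline approaches. Yilmaz, Diagne and Krstić (2024) obtain unbiased prescribed-time convergence for static maps. Waterman, Dochain and Guay (2024) propose a dual-mode controller for dynamical plants, with the deadline as a free parameter.

The dual-mode design imposes no input bound. It also assumes that $|L_gh|^2$ dominates a multiple of the cost gap, so the input acts directly on the cost everywhere except at the optimum. This excludes plants with inertia. We ask how freely the deadline can be chosen for such plants when the actuators are limited.

Known limits on prescribed-time control concern regulation to a known target. They include sensitivity to noise (Aldana-López et al., 2023) and gain and speed budgets (Abdel Aal et al., 2026). For an unknown minimizer, the classical theory counts queries (Nemirovski and Yudin, 1983). Travel distance, which governs a single integrator, has been studied for gradient methods (Gupta et al., 2021) and in nested convex body chasing (Argue et al., 2019; Bubeck et al., 2020). The closest lower bound is that of Carmon et al. (2020): about $\delta^{-2/3}$ queries are needed when each reveals the cost on a ball of radius $\delta$. Their construction adapts to our problem and gives the smallest exponent, $E=1-3/(2r)$ (Proposition 9).

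This paper finds the exponent in every regime, for integrator chains of order $r\ge2$ under deterministic, noise-free control. The new lower bound uses inertia recursively. A plant that advances quickly cannot brake before a steep part of the cost, and that part masks the information it needs. The matching controller is a nested search in which long moves are rare. Both constructions lead to the same recursion, which produces the infinitely many corners.

Several tools are borrowed. Hiding affine pieces in unexplored directions is due to Nemirovski and Yudin, and the local smoothing follows Guzmán and Nemirovski (2015). Gaussian-weighted centroids are used by Bubeck et al., and a recursive centroid method by Argue et al. Target levels combined with averaged query points come from accelerated level methods (Lan, 2015).

Section 2 states the problem and the result. Section 3 constructs the controller, and Section 4 proves the lower bound. Section 5 works out the double integrator, and Section 6 concludes.

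## 2. Problem Formulation

Fix $r\ge2$ and consider
$$q^{(r)}=u,\qquad y=h(q),\qquad |u|\le U, \tag{1}$$
where $q,u\in\mathbb R^m$. The plant starts at rest at the origin. Norms are Euclidean, and $B(x,\delta)$ is a closed ball.

**Assumption 1.** The cost is $C^2$, satisfies $\mu I\preceq\nabla^2h\preceq\kappa\mu I$ with $\mu>0$, and has its minimizer $x^*$ in $B(0,R)$.

The controller knows $r,m,\mu,\kappa,R,U$. It does not know $h$ or $h^*=h(x^*)$.

**Assumption 2.** A controller assigns to each such $h$ a measurable input with $|u|\le U$, and hence a trajectory $q_h$. If two costs $h,h'$ agree on a neighbourhood of $q_h([0,t])$, then $q_{h'}=q_h$ on $[0,t]$.

This covers every well-posed deterministic feedback from $y$, with arbitrary memory, gains and dither. It also allows the state and all derivatives of $h$ at $q(t)$ to be measured.

Let $T^*$ be the infimum of the times $T$ for which one controller brings the plant to rest at $x^*$ at time $T$, for every admissible cost. By scaling,
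$$T^*=\theta(m,\kappa)\,(R/U)^{1/r}.$$
Define $\theta'\le\theta$ in the same way for the weaker objective of meeting $B(x^*,R/2)$ by time $T$.

**Remark.** Adding the known quantity $\frac\mu2\sum_{j=1}^{r-1}|q^{(j)}|^2$ to $y$ makes the cost strongly convex in the whole state, as Waterman et al. require. Their condition on $L_gh$ fails at every nonoptimal rest point. In fact, linearizing that condition at the optimum shows that it needs at least as many inputs as states.

To describe the exponent, let
$$b_1=1,\qquad b_{j+1}=(2r-2)b_j+2j+1 .$$
Define $\psi$ by $\psi(0)=0$, $\psi(1/b_j)=j/b_j$, linear interpolation between consecutive points $1/b_j$, and $\psi=1$ on $[1,\infty]$. It is continuous. Its piece on $[1/b_{j+1},1/b_j]$ has intercept $1/(b_{j+1}-b_j)$, so every $1/b_j$ is a corner. Put
$$E(\beta)=1-\frac3{2r}+\frac{\psi(\beta)}r .$$

**Theorem 1.** *Consider (1) with fixed $r\ge2$, under Assumptions 1 and 2. Let $d=\min\{m,\sqrt\kappa\}$ and $\beta=\ln\ln\kappa/\ln d$. As $d\to\infty$, uniformly in $m$ and $\kappa$,*
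$$\theta(m,\kappa)=d^{E(\beta)+o(1)},\qquad \theta'(m,\kappa)=d^{E(\beta)+o(1)} .$$

Both halves of the proof use the following scales.

**Lemma 2.** *Let $0<\beta<1$, $n>1$ and $\Lambda=n^\beta$. There are $J\ge2$ and $t\in(0,1]$, depending only on $r$ and $\beta$, such that the recursion*
$$N_1=Q_1=\Lambda^t,\qquad Q_{j+1}=\Lambda Q_j,\qquad N_{j+1}=\Lambda Q_j^2N_j^{2r-2} \tag{2}$$
*gives $N_J=n$ and $Q_J=n^{\psi(\beta)}$.*

*Proof.* The number $\log_\Lambda N_J$ is affine in $t$. It equals $b_{J-1}$ at $t=0$ and $b_J$ at $t=1$. Choose $J$ with $b_{J-1}<1/\beta\le b_J$, and put $t=(1/\beta-b_{J-1})/(b_J-b_{J-1})$. Then $N_J=n$ and $\log_nQ_J=\beta(J-1+t)=\psi(\beta)$. ∎

Write $\alpha=1/r$. We have $N_j\ge Q_j$ and
$$n^{E(\beta)}=n\,(Q_Jn^{-3/2})^{\alpha}. \tag{3}$$
Below, $n$ is large and constants depend only on $r$ and $\beta$. We write $a\lesssim b$ for $a\le C(\ln n)^Cb$, and $a\approx b$ if this holds in both directions.

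## 3. Prescribed-Time Controller

In this section $\mu=R=U=1$.

### 3.1 Rest-to-rest tours

By rescaling a fixed smooth step, the plant can move a distance $\delta$ from rest to rest in time $c_r\delta^\alpha$. A *tour* is a finite sequence of such moves, each chosen from the values of $h$ read at earlier stops. Its *price* is the sum of the $\alpha$-th powers of the move lengths.

Suppose that a tour of price at most $P$ always ends at a point with $h-h^*\le1/8$. That point is within $1/2$ of $x^*$. Repeat the tour at the scales $2^{-k}$, allotting time $c_rP2^{-k\alpha}$ to scale $k$. The state then converges to rest at $x^*$, so
$$\theta\le c_rP/(1-2^{-\alpha}). \tag{4}$$

At any point $v$, finite differences give a vector $g$ with $|g-\nabla h(v)|\le\xi$, for any $\xi>0$ and at arbitrarily small price. By strong convexity, $h(v)+\langle g,\cdot-v\rangle-\xi^2/2$ is an affine minorant of $h$. We call it a *tangent* at $v$, and take $\xi$ as small as needed.

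A *probe* with centre $v$, radius $\delta$ and tolerance $\epsilon'>0$ is a tour from $v$ to $v$ that finds $x\in B(v,\delta)$ and an affine function $l\le h$ such that
$$h(x)\le l(v)-\delta|\nabla l|+\epsilon'. \tag{5}$$

**Lemma 3.** *A probe can be made at price $O(m\ln(2m)\,\delta^\alpha)$, for all $\kappa$ and $\epsilon'$. If $\kappa\delta^2\le\epsilon'$, it can be made at arbitrarily small price.*

*Proof.* For the second claim, take a tangent at $v$ and minimize it on the ball.

For the first, begin with a tangent at $v$. Let $\underline h$ be the maximum of the tangents collected so far, and $\bar h$ the least value read in $B(v,\delta)$. The compact convex set
$$S=\{x\in B(v,\delta):\underline h(x)\le\bar h-\epsilon'\}$$
only shrinks. To *clear* a ball means to make it disjoint from $S$.

Choose $\vartheta=(2m)^{-C}$ so that $M=1+3m\ln(2/\vartheta)$ satisfies $M\vartheta^\alpha\le1/2$. We claim that a ball $B$ of radius $\varrho$ can be cleared at price $8M\varrho^\alpha$, starting and ending at its centre.

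Since $|\nabla h|$ has a known bound on $B(v,\delta)$, one tangent at a point of $S\cap B$ suffices when $\varrho$ is below a known threshold. For larger $\varrho$, we use the claim at radius $\vartheta\varrho$. While $S\cap B\neq\emptyset$, go to the centroid $c$ of $S'=(S\cap B)+B(0,\vartheta\varrho)$, clear $B(c,\vartheta\varrho)$, and return.

The new $S'$ excludes $c$. By Grünbaum's inequality, stated in Section 3.2, its volume is at most $1-1/e$ times the old volume. A nonempty $S'$ contains a ball of radius $\vartheta\varrho$ and lies in one of radius $2\varrho$. So there are at most $M$ repetitions, of total price at most
$$M\big(2(2\varrho)^\alpha+8M(\vartheta\varrho)^\alpha\big)\le8M\varrho^\alpha .$$

Now clear $B(v,\delta)$, so that $\underline h>\bar h-\epsilon'$ on it. By the minimax theorem, some convex combination $l$ of the tangents has the same minimum on this ball as $\underline h$. Take $x$ with $h(x)=\bar h$. ∎

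### 3.2 Localization of the minimizer

We use two published facts.

- **Grünbaum's inequality** (Lovász and Vempala, 2007). Under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.
- **The Brascamp–Lieb inequality** (1976). If $V-n|x|^2/2$ is convex, possibly with value $+\infty$, then the probability density proportional to $e^{-V}$ has covariance at most $I/n$.

Let $\gamma$ be the Gaussian measure $N(0,I/n)$ on $\mathbb R^m$. The controller keeps a polyhedron $\mathcal K$, initially $\mathbb R^m$, and its conditional mean $z$ under $\gamma$. A *cut* intersects $\mathcal K$ with a halfspace whose boundary contains $z$. It is *safe* if that halfspace contains $B(x^*,\rho)$. There are two settings:

- **(A)** $n=m$ and $\rho=m^{-r-1}$.
- **(B)** $m$ is arbitrary and $\rho=n^{-1/2}\ln n$.

**Lemma 4.** *Any $\nu$ successive cuts move $z$ by at most $\sqrt{2\nu/n}$. Starting from $\mathbb R^m$, the number of successive safe cuts is $O(n\ln n)$ in (A) and less than $2n$ in (B).*

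*Proof.* Each cut multiplies $\gamma(\mathcal K)$ by a factor in $[1/e,1-1/e]$. Applying Brascamp–Lieb to exponential tilts gives $\mathbb E_{\mathcal K}e^{\langle v,X-z\rangle}\le e^{|v|^2/2n}$. If $z'$ is the mean after $\nu$ cuts, Jensen's inequality yields
$$\langle v,z'-z\rangle\le\nu+|v|^2/2n .$$
Taking $v=n(z'-z)$ proves the first claim.

For a symmetric set $S$, we have $\gamma(x^*+S)\ge e^{-n/2}\gamma(S)$. In (A), let $S$ be the cube of half-side $\rho/\sqrt m$, whose measure is at least $(\rho/3)^m$. In (B), let $S$ be the intersection of the slabs of half-width $\rho$ with the same normals as the cuts. For $\nu\le2n$, its measure is at least $1-4ne^{-(\ln n)^2/2}\ge1/2$. In both cases $x^*+S\subset\mathcal K$. Comparing with $\gamma(\mathcal K)\le(1-1/e)^\nu$ finishes the proof. ∎

### 3.3 Nested search

Take the scales of Lemma 2 and a tolerance $\epsilon$. Put
$$\sigma_j=\frac{N_jQ_J}{nQ_j},\qquad s_j=\frac{\sigma_{j-1}}{\sigma_j}=\frac{\Lambda N_{j-1}}{N_j}<1 .$$
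Thus $\sigma_1=Q_J/n$ and $\sigma_J=1$.

A *search of depth $j$* receives a point $c$ and a level $\ell$. It looks for a point of cost about $\ell$, using $c+\sigma_jz$ as a guess for $c+\sigma_jx^*$. Nested searches share the same $\mathcal K$.

**Depth 1.** Go to $v=c+\sigma_1z$ and probe with radius $\sigma_1\rho$ and tolerance $\sigma_1\epsilon$. If $l(v)-\sigma_1\rho|\nabla l|\le\ell$, go to $x$ and output it. Otherwise cut with $\langle\nabla l,\cdot-z\rangle\le0$ and repeat. If $\nabla l=0$, use any cut.

**Depth $1<j<J$.** Go to the *anchor* $x=c+\sigma_jz$. Then, $\lceil2\Lambda/s_j\rceil$ times, replace $x$ by the output of a search of depth $j-1$ with data
$$c'=(1-s_j)x+s_jc,\qquad \ell'=(1-s_j)h(x)+s_j\ell. \tag{6}$$
Output the last anchor.

A *trial* at level $\ell$ is the same loop with $j=J$, $c=0$, a given initial anchor $x_0$, and $\lceil(\ln n)^2/s_J\rceil$ repetitions. Write $z_0$ for the mean at its start, and put $\omega=e^{-(\ln n)^2}$.

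**Lemma 5.** *Suppose that $\ln\kappa\le\Lambda$ and $\epsilon\ge n^{-O(1)}$. Suppose that all trial levels are at least $h^*-\kappa$, and that all initial trial anchors and all means have norm $\lesssim1$.*

*(i) If $\ell\ge h^*$, every cut of the trial is safe.*

*(ii) If a trial ends after $\nu$ cuts, its output $x$ satisfies*
$$h(x)\le\ell+J\epsilon+\omega\,(h(x_0)-\ell)_+,\qquad |x-z|\le\omega|x_0-z_0|+\rho+\sqrt{2\nu/n}$$
*for every mean $z$ of that trial.*

*(iii) Consider $\lesssim\Lambda$ trials, possibly interrupted after a cut, with $\lesssim n$ cuts in total and $\sum|x_0-z_0|^2\lesssim1$. Suppose that each probe has price $\lesssim(\sigma_1/\sqrt n)^\alpha$. Then their total price, including returns to their initial anchors, is $\lesssim n^{E(\beta)}$.*

*Proof.* (i) By convexity, the inequality $h(c+\sigma_jx^*)\le\ell$ passes from a search to the searches (6). At depth 1, a cut therefore has
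$$l(c+\sigma_1x^*)\le\ell<l(c+\sigma_1z)-\sigma_1\rho|\nabla l|,$$
which makes it safe.

(ii) Write the anchors of a depth-$j$ loop as $c+\sigma_j\xi_k$. If its $k$-th subsearch outputs $c'+\sigma_{j-1}\xi'_k$, then
$$\xi_{k+1}=(1-s_j)\xi_k+s_j\xi'_k. \tag{7}$$
By induction on the depth, $\xi'_k$ lies within $\rho$ of the convex hull of the means of that subsearch. Together with Lemma 4, this gives the distance bound.

Let $Z$ be the $\rho$-neighbourhood of the convex hull of $x_0$ and all means of the trial. By (6) and downward induction, $c+\sigma_jZ\subset Z$ for every search. So all anchors and probe centres lie in $Z$. All levels are at least $h^*-\kappa$, so $h(x)-\ell\le\kappa n$ at each anchor.

We show that a search of depth $j<J$ outputs a point with $h\le\ell+j\sigma_j\epsilon$. At depth 1 this follows from (5). At depth $j$, the induction hypothesis gives
$$h(x_{k+1})\le(1-s_j)h(x_k)+s_j\big(\ell+(j-1)\sigma_j\epsilon\big).$$
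The initial excess is thus reduced to at most $e^{-2\Lambda}\kappa n\le\sigma_j\epsilon$. The same recurrence at depth $J$ gives the stated cost bound.

(iii) There are $\lesssim n/N_j$ searches of each depth $j<J$. Hence there are $\lesssim n$ probes. By Lemma 4 and (3), the probes and moves inside depth-1 searches have total price $\lesssim n(\sigma_1/\sqrt n)^\alpha=n^{E(\beta)}$.

In a loop of depth $j$, starting subsearch $k$ takes a move of length $\sigma_{j-1}|z_k-\xi_k|$, where $z_k$ is the current mean. Let $\nu_i$ count the cuts in subsearch $i$. Expanding (7), and using Lemma 4 and convexity of the squared norm, gives
$$|z_k-\xi_k|\le\rho+(1-s_j)^k|z_0-\xi_0|+\Big(\frac2n\sum_{i<k}(1-s_j)^{k-1-i}\nu_i\Big)^{1/2}.$$
The middle term vanishes unless $j=J$. Summing over all loops of depth $j$ yields $\sum|z_k-\xi_k|^2\lesssim1/s_j$. By Hölder's inequality and (2), these moves have price
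$$\lesssim\frac n{N_{j-1}}\Big(\sigma_{j-1}\sqrt{\frac{N_j}{\Lambda n}}\Big)^{\alpha}
=\frac n{N_{j-1}}\big(Q_Jn^{-3/2}N_{j-1}^{\,r}\big)^\alpha=n^{E(\beta)}.$$

Finally, each return is no longer than the diameter of its set $Z$. Their squared lengths therefore sum to $\lesssim1$, and their price is $\lesssim\Lambda^{1-\alpha/2}$. This is at most $n^{E(\beta)}$, since $\Lambda\le Q_J\le n$. ∎

### 3.4 ESC design

It remains to choose the levels without knowing $h^*$.

**Proposition 6.**

*(a) For every $\kappa$, we have $\theta\le m^{1-1/(2r)+o(1)}$ as $m\to\infty$, uniformly in $\kappa$.*

*(b) For fixed $0<\beta<1$ and $\ln\kappa\le m^\beta$, we have $\theta\le m^{E(\beta)+o(1)}$ as $m\to\infty$.*

*(c) As $\kappa\to\infty$, we have $\theta\le\kappa^{E(0)/2+o(1)}$, uniformly in $m$.*

*Proof.* By (4), it suffices to reach $h-h^*\le1/8$.

(a) Use setting (A). Probe at $z$ with radius $2\rho$ and tolerance $\epsilon'=\rho/(16m)$. If $\rho|\nabla l|\ge\epsilon'$, then (5) gives $l(x^*)\le l(z)-\rho|\nabla l|$. The cut with normal $\nabla l$ is then safe, so make it and repeat. Otherwise
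$$h(x)-h^*\le|\nabla l|\,|z-x^*|+\epsilon'\le1/8 .$$
There are $O(m\ln m)$ steps, each of price $\lesssim m^{-\alpha/2}$.

(b) Use setting (A), with $\delta=\sigma_1\rho$, $\vartheta=\delta/(8n)$ and $\epsilon=\vartheta/(100J)$. Maintain a polyhedron $\mathcal K$ made by safe cuts, a point $x$, and a bound $G\ge h(x)-h^*$. Start with $x=0$ and $G=\kappa/2$. While $G>1/8$, perform the following round.

1. Run a trial from $x$ at level $h(x)$ and keep its cuts. They are safe, so the trial ends. Call its output $x_0$.
2. Put $\ell_-=h(x)-G$ and $x_+=x_0$. While $h(x_+)-\ell_->\vartheta G$, run a trial from $x_0$ at level $\ell=(\ell_-+h(x_+))/2$, on a fresh copy of $\mathcal K$. Interrupt it after $\lceil n/\Lambda\rceil$ cuts. If it is interrupted, set $\ell_-=\ell$ and store its polyhedron as $\mathcal K_-$. Otherwise let $x_+$ be its output.
3. Probe at $x_+$ with radius $\delta$ and tolerance $\epsilon$, obtaining $x'$. If $h(x')<\ell_-$, replace $\mathcal K$ by $\mathcal K_-$. Otherwise halve $G$. Set $x=x'$.

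By Lemma 5(ii), each trial in step 2 reduces $h(x_+)-\ell_-$ to at most $3/4$ of its value. So step 2 takes $O(\ln n)$ trials.

Suppose that $h(x')<\ell_-$. The initial $\ell_-$ was at most $h^*$, so the current one comes from an interrupted trial at a level above $h^*$. The cuts of that trial are safe. Also $\ell_-\le h(x_0)-\vartheta G/2\le h(x)$, so $G$ remains valid.

Suppose instead that $h(x')\ge\ell_-$. Since $|x_+-x^*|\le n$, convexity and (5) give
$$h(x')\le h(x_+)-8\vartheta\,(h(x_+)-h^*)+\epsilon .$$
Hence $h(x_+)-h^*\le G/4$ and $h(x')-h^*\le G/2$.

Each round therefore halves $G$ or adds at least $n/\Lambda$ safe cuts. By Lemma 4, there are $\lesssim\Lambda$ rounds and $\lesssim n$ cuts, counting discarded ones. All means have norm $\lesssim1$, and by Lemma 5(ii) so do all anchors.

The same two lemmas bound the squared initial distance from anchor to mean in each trial by $O((1+\nu)/n)$, where $\nu$ counts the cuts in the current and preceding rounds. These squares sum to $\lesssim1$. Lemma 3 gives the required probe price, so Lemma 5(iii) applies. The move to $x_+$ in step 3 retraces a return already counted.

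(c) Fix $0<\beta<1$ and use setting (B), with $\epsilon=1/(100J)$. Take the least integer $n\ge\sqrt\kappa$ with $\kappa Q_J(\ln n)^2\le\epsilon n^2$. Then $n=\kappa^{1/(2-\psi(\beta))+o(1)}$. Also $\kappa(\sigma_1\rho)^2\le\sigma_1\epsilon$, so probes have negligible price.

Bisect as in step 2, starting from $\ell_-=h(0)-\kappa/2$ and $x_+=0$. Start each trial from anchor $0$ with $\mathcal K=\mathbb R^m$, and interrupt it after $2n$ cuts. By Lemmas 4 and 5(i), an interruption proves $\ell<h^*$. A completed trial gives $h\le\ell+1/50$.

After $O(\ln n)$ trials, $h(x_+)-h^*\le1/8$. The price is $\lesssim n^{E(\beta)}$. Let $\beta\downarrow0$. ∎

## 4. Lower-Bound Analysis

Fix a controller. In this section $\mu=U=1$ and $m$ is large. By scaling, we may choose $R$.

### 4.1 Hidden walls

Fix a horizon $T\le m$, a radius $\zeta\ge m^{-1/2}\ln m$, and $A>0$. A *wall* is an affine function with gradient norm at most $A$. Let $\varphi$ be the maximum of zero and finitely many walls. Define
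$$h=\tfrac12|x|^2+\phi*\tilde\varphi,\qquad \tilde\varphi(x)=\min_v\{\varphi(x+v)+A|v|^2/\zeta\},$$
where $\phi$ is a fixed smooth probability density supported in $B(0,\zeta/2)$.

The cost $h$ is smooth, with Hessian between $I$ and $(1+2A/\zeta)I$. The minimizing $v$ has norm at most $\zeta/2$. Hence $(\phi*\tilde\varphi)(x)$ depends only on $\varphi$ on $B(x,\zeta)$, and lies between its extreme values there.

Call $w$ a *witness* if $\varphi=0$ on $B(w,\zeta)$. A witness gives $h^*\le|w|^2/2$ and $|x^*|\le|w|$. Every intermediate cost below has a witness of norm at most $R$, so the controller is defined on it.

Along the trajectory, put
$$\Phi(s)=\min_{B(q(s),2\zeta)}\varphi .$$
A wall is *hidden at time $t$* if it is at most $\Phi(s)$ on $B(q(s),2\zeta)$ for all $s\le t$. By Assumption 2, adding it changes neither $q$ nor $\Phi$ on $[0,t]$. We may therefore start with any wall and add hidden walls as time passes. The resulting trajectory is the response to the final cost.

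**Lemma 7.** *Given $t\le T$ and at most $m/4$ earlier directions, there is a unit vector $e$ orthogonal to them such that*
$$|\langle e,q(s)\rangle|\le\zeta\quad(s\le t),\qquad |\langle e,q(s)\rangle|\le(s-t)^r\quad(s\ge t).$$
*The second bound holds for every continuation of the trajectory.*

*Proof.* Split $[0,t]$ into $M=\lfloor m/4r\rfloor$ equal intervals. Each has length at most $5r$. Let $V$ be the orthogonal complement of the earlier directions and of $q,\dots,q^{(r-1)}$ at all endpoints. Then $\dim V\ge m/2$, and every unit vector in $V$ satisfies the second bound.

On each interval, the projection of $q$ onto $V$ starts at zero and has length at most $(5r)^r$. For $e$ uniform on the unit sphere of $V$ and even $k$, we have $\|\langle e,v\rangle\|_{L^k}\le|v|\sqrt{2k/m}$. By Minkowski's inequality on each interval,
$$\Big\|\max_{s\le t}|\langle e,q(s)\rangle|\Big\|_{L^k}\le M^{1/k}(5r)^r\sqrt{2k/m}.$$
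For $k=2\lceil\ln m\rceil$, this is at most $\zeta$. ∎

We call such a direction *fresh*. Walls will depend only on fresh directions already chosen, and witnesses will lie in their span.

**Lemma 8.** *Let $\zeta\le R/20$, $A\ge4R$ and $1+2A/\zeta\le\kappa$. Suppose that, against every controller, the construction uses at most $m/4$ directions, has a witness $w$ with $|w|\le R/4$, and keeps $\Phi\ge4R^2$ on $[0,T]$. Then $\theta'\ge T/R^{\alpha}$.*

*Proof.* Choose a fresh $e$ at time $T$. The wall $4R(\frac34R-\langle e,x\rangle)$ is hidden. After it is added, $w+\frac45Re$ is a witness of norm at most $R$. Therefore
$$4R\big(\tfrac34R-\langle e,x^*\rangle-\zeta\big)\le h^*\le R^2/2 .$$
It follows that $|q(s)-x^*|\ge\frac58R-2\zeta>R/2$ for all $s\le T$. ∎

The next bound adapts the Nemirovski function used by Carmon et al. (2020).

**Proposition 9.** *For large $d=\min\{m,\sqrt\kappa\}$, we have $\theta'\ge c\,d^{1-3/(2r)}$, where $c>0$ depends only on $r$.*

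*Proof.* Put $T=N=\lfloor d/200\rfloor$, $\zeta=1/4$, $R=32N^{3/2}$ and $A=2048N^2$. At time $k-1$, for $k=1,\dots,N$, choose a fresh $e_k$ and add the wall $A(8N-4k-\langle e_k,x\rangle)$.

On $[k-1,k]$ we have $\Phi\ge A(8N-4k-2)\ge4R^2$. Near the past trajectory, wall $k$ is at most $A(8N-4k+1)$, so it is hidden for $k\ge2$. The witness is $8N\sum e_k$. Apply Lemma 8. ∎

### 4.2 Guarded coordinates

Proposition 9 uses the fact that a fresh coordinate moves slowly. We now surround a coordinate with steeper walls, so that it cannot advance quickly without making $\Phi$ large.

Fix $0<\beta<1$. Apply Lemma 2 with $n=m/(\ln m)^{C_0}$, where $C_0$ is chosen in Section 4.3. Put $\zeta=m^{-1/2}\ln m$, $\lambda=(\ln m)^2$ and $Q_0=B_0=g_0=W_0=1$. For $1\le j\le J$, let $K_j$ be the largest power of two not exceeding $Q_j/Q_{j-1}$. For $1\le j<J$, put
$$B_j=Q_j^2N_j^{2r-2},\quad D_j=\Big\lceil\frac{B_j}{N_j}\Big\rceil,\quad g_j=g_{j-1}\frac{(D_jK_j)^r}{100\lambda D_j},\quad W_j=K_j^rg_{j-1}.$$
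From (2) and induction,
$$N_j\approx K_jB_{j-1},\quad B_j\approx D_jK_jB_{j-1},\quad g_j\approx Q_jB_j^{r-1},\quad W_j^2\approx B_j. \tag{8}$$
In particular, $g_j,W_j\ge1$.

Take a geometric sequence of $K_1+\dots+K_J$ positive *slopes* with ratio $\Gamma=m^{r+1}$. Assign the largest $K_1$ to depth 1, the next $K_2$ to depth 2, and so on. Note that $\Gamma\zeta\ge T^r\ge|q(s)|$ for $s\le T$.

A *guard of depth $j<J$* receives a time slot $[t_0,t_0+\Delta]$ and a margin $\eta$ with $\Delta^r\le g_j\eta$. At $t_0$ it chooses a fresh $e$ and defines its *coordinate* $p(x)=\langle e,x\rangle/W_j$. A guard of depth 0 does nothing more.

For $j\ge1$, write $K=K_j$ and $D=D_j$, and let $a_1<\dots<a_K$ be the slopes of depth $j$. Put $\chi(s)=p(q(s))$ and define the *frontiers*
$$f_i(t)=\max\Big\{0,\ \max_{0\le s\le t}\big(\chi(s)-\Phi(s)/a_i\big)\Big\}.$$
They are continuous in $t$ and nondecreasing in both $t$ and $i$. The frontier $f_i$ records how far a wall of slope $a_i$ must be set back to be hidden.

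The guard uses the time unit $\tau=\Delta/(DK)$ and the height unit $H=\eta/(\lambda D)$. It divides its slot at all times
$$t_0+(lk+i^2/k)\tau,\qquad k\in\{1,2,4,\dots,K\},\quad0\le l<DK/k,\quad0\le i\le k. \tag{9}$$
This gives at most $DK(1+\log_2K)$ subslots. Each has length $\delta\tau$ with $1/K\le\delta\le1$.

At the start $t'$ of a subslot, the guard starts a guard of depth $j-1$ with margin $\eta'=\delta^2H/100$. This is permitted because $\tau^r\le g_{j-1}H/100$ and $r\ge2$. As soon as the new coordinate $p'$ is chosen, it adds the walls
$$a_i\big(p-p'-f_i(t')-\eta'\big),\qquad i=1,\dots,K. \tag{10}$$

**Lemma 10.** *Suppose that all margins are at least $5\zeta$. Then the walls (10) are hidden when added. At every time $s$ in the slot of a depth-$j$ guard, either $p(q(s))\le\eta$, or $\Phi(s)\ge aT^r$ for every slope $a$ of depth greater than $j$.*

*Proof.* For $s\le t'$, the wall (10) is at most $a_i(\chi(s)+5\zeta-f_i(t')-\eta')\le\Phi(s)$ on $B(q(s),2\zeta)$. So it is hidden.

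The second claim holds at depth 0 by Lemma 7. Assume it at depth $j-1$. On a subslot, either alternative for $p'$ gives
$$\Phi(s)\ge a_i\big(\chi(s)-f_i(t')-3\eta'\big)\qquad\text{for all }i. \tag{11}$$
Thus $f_i$ grows by at most $3\eta'$ there.

Say that $f_i$ is *pushed* at $s$ if $f_i(s)=\chi(s)-\Phi(s)/a_i>0$. A frontier grows only when pushed. If $\chi(s)\ge f_{i+1}(t')+4\eta'$, then (11) gives $\Phi(s)\ge a_i\Gamma\zeta\ge a_i\chi(s)$, so $f_i$ is not pushed.

Now measure time in units of $\tau$, and $\chi$ and $f_i$ in units of $H$. Put $f_{K+1}=\infty$. On any interval of length $\delta$ that is a union of subslots, we have shown:

- **(F1)** Each frontier grows by at most $0.03\,\delta^2$.
- **(F2)** If $f_i$ is pushed at $s$, then $f_i(s)\le\chi(s)<f_{i+1}(s)+0.04\,\delta^2$.

The choice of $W_j$ also gives $|\chi^{(r)}|\le K^{-r}/100$. Split the slot into $D$ windows of length $K$. We show that $\sum_if_i$ grows by $O(K\ln 2K)$ in each window.

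*Step 1: intervals with little rise.* Suppose that $\chi(t)\le\chi(s)+4$ for all $s\le t$ in an interval $I$. If at most $M$ frontiers move on $I$, their total growth is at most $|I|+7M$.

To see this, let $t_i$ be the first time in $I$ at which $f_i\ge\chi-1$, or the right endpoint if there is none. Then $t_{i+1}\le t_i$. Apply (F1) and (F2) on the unit intervals of the grid (9). The frontier $f_i$ is constant until $t_{i+1}$, and grows by at most $t_i-t_{i+1}+2$ on $[t_{i+1},t_i]$. After $t_i$ it grows by at most 5. Summing over the moving frontiers proves the bound.

*Step 2: steady rise.* Let $I$ be a subinterval of a window, and let $k\le K$ be a power of two. Suppose that $\dot\chi\ge1/k$ on $I$, and also $\dot\chi\le4/k$ if $k\ge2$. We show that the total growth on $I$ is $O(K)$.

The grid (9) divides time into blocks of length $k$. It divides each block into parts $I_1,\dots,I_k$, where $I_l$ has length $\delta_l=(2l-1)/k$. Number the full blocks in $I$. Let $i_b$ count the frontiers that are at most $\chi$ at the start of block $b$, including in this notation the endpoint of the last block. Since $\chi$ increases, $i_b$ is nondecreasing.

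Let $c$ be the value of $\chi$ at the start of block $b$. By (F1), the first $i_b$ frontiers are at most $c+0.03/k^2$ at the end of $I_1$. Suppose that $f_{i+1}$ still satisfies this bound at the start of $I_l$, where $l\ge2$. Then throughout $I_l$,
$$f_{i+1}+0.04\,\delta_l^2\le c+\frac{0.03}{k^2}+0.07\,\delta_l^2\le c+\frac{(l-1)^2}{k^2}\le\chi .$$
So $f_i$ is not pushed. By induction on $l$, the frontiers with $i\le i_b-k+1$ do not move after $I_1$, and they end the block at most $c+0.03$.

In the next block, $\chi\ge c+1$. By (F1) and (F2), frontiers with $i\le i_b-k$ do not move in its first part. They do not move in its other parts either, since $i_{b+1}\ge i_b$. A frontier that moves stays at most $\chi$ afterwards. Hence only indices in $(i_b-k,\ i_{b+2}]$ move in block $b+1$.

By Step 1, or by (F1) if $k=1$, the growth in that block is at most $k+7(k+i_{b+2}-i_b)$. These bounds sum to $O(K)$. The first full block and the at most two partial blocks contribute $O(K)$ in the same way, with $M=K$.

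*Step 3: a whole window.* On a window, $\dot\chi$ is within $1/(100K)$ of a polynomial $P$ of degree at most $r-2$. If $P$ is not constant, split the window wherever $P=3/(2k)$ for some $k\in\{1,2,4,\dots,K\}$. There are $O(\ln2K)$ pieces. Each either satisfies the hypothesis of Step 2 or has $\dot\chi\le2/K$. In the latter case, Step 1 applies with $M=K$. This proves the bound for a window.

Return to the original units. All frontiers are at most $\zeta\le H$ at $t_0$, and $f_1$ is the smallest. So, throughout the slot,
$$f_1+\zeta\le O(DH\ln2K)\le\eta .$$
If $\chi(s)>\eta$, the definition of $f_1$ gives $\Phi(s)\ge a_1\zeta$. This is at least $aT^r$ for every slope $a\le a_1/\Gamma$. ∎

### 4.3 The general bound

**Proposition 11.** *Fix $0<\beta<1$. If $\ln\kappa\ge m^\beta(\ln m)^2$, then $\theta'\ge m^{E(\beta)-o(1)}$ as $m\to\infty$.*

*Proof.* Run $K_J$ guards of depth $J-1$ in succession. Give each a slot of length $B_{J-1}$ and the margin
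$$\eta=B_{J-1}^r/g_{J-1}\approx B_{J-1}/Q_{J-1}\approx n/Q_J .$$
The horizon is $T=K_JB_{J-1}\in[n/2,n]$, and $\eta\le T^r$.

*Margins.* From depth $j$ to depth $j-1$, a margin shrinks by a factor $\lesssim D_jK_j^2$. By (8), $\prod_{j<J}D_j\approx B_{J-1}/Q_{J-1}$. So every margin is $\gtrsim Q_{J-1}^{-2}$. By (2), $n\ge\Lambda Q_{J-1}^4$. Every margin is therefore $\gtrsim\sqrt{\Lambda/n}$, and exceeds $5\zeta$ for large $m$.

*Directions.* By (8), the squared weights $W^2$ of a depth-$j$ guard and all its descendants sum to $\lesssim B_j$. The total over all guards is $\lesssim n$. The hidden logarithmic power does not depend on $C_0$, so we may fix $C_0$ to make this total at most $m/4$. Since $W\ge1$, this also bounds the number of directions.

*Outer walls.* Put $R=12\eta\sqrt m$. Let the smallest slope be $8R^2/\eta$, and let $A$ be twice the largest. When an outermost guard chooses its coordinate $p$, add the wall $a(2\eta-p)$, using the slopes $a$ of depth $J$ in decreasing order.

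By Lemma 10, $\Phi\ge a\eta/2\ge4R^2$ on that guard's slot. Near the past trajectory the wall is at most $3a\eta$. Since $\Gamma\ge6$, every such wall after the first is hidden.

*Witness.* Take $w=3\eta\sum We$, summed over the guards started so far. Every coordinate equals $3\eta$ at $w$, so every wall is nonpositive on $B(w,\zeta)$. Also $|w|\le R/4$.

Finally, $\ln(1+2A/\zeta)=O(\Lambda\ln m)\le\ln\kappa$. Lemma 8 and (3) give
$$\theta'\ge T/R^\alpha\gtrsim n\,(Q_Jn^{-3/2})^\alpha=n^{E(\beta)} .$$
Since $n=m^{1-o(1)}$, the claim follows. ∎

*Proof of Theorem 1.* It suffices to treat sequences with $d\to\infty$ and $\ln\ln\kappa/\ln d\to\beta_0\in[0,\infty]$, along which always $d=m$ or always $d=\sqrt\kappa$.

If $d=\sqrt\kappa$, then $\beta_0=0$, and Propositions 6(c) and 9 give the result.

Let $d=m$. For the upper bound, use Proposition 6(a) if $\beta_0\ge1$, and otherwise Proposition 6(b) with $\beta\downarrow\beta_0$. For the lower bound, use Proposition 9 if $\beta_0=0$, and otherwise Proposition 11 with $\beta\uparrow\min\{\beta_0,1\}$. The result follows from $\theta'\le\theta$ and the continuity of $E$. ∎

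## 5. Example: The Double Integrator

For a force-limited point mass, $r=2$ and $b_j=1,5,15,37,\dots$ Theorem 1 gives the following values, up to factors $d^{o(1)}$.

| Conditioning | $T^*/\sqrt{R/U}$ |
|---|---|
| $\kappa\le m^2$ | $\kappa^{1/8}$ |
| $\kappa\ge m^2$ and $\ln\kappa=m^{o(1)}$ | $m^{1/4}$ |
| infinitely many intermediate ranges | $m^{E(\beta)}$ |
| $m^{1/37}\le\ln\kappa\le m^{1/15}$ | $m^{3/11}(\ln\kappa)^{51/44}$ |
| $m^{1/15}\le\ln\kappa\le m^{1/5}$ | $m^{3/10}(\ln\kappa)^{3/4}$ |
| $m^{1/5}\le\ln\kappa\le m$ | $(m\ln\kappa)^{3/8}$ |
| $\ln\kappa\ge m$ | $m^{3/4}$ |

If $x^*$ were known, a deadline $T$ could be met with peak force $4R/T^2$. When $x^*$ must be found and $\kappa$ is polynomial in $m$, the peak force that is necessary and sufficient is $\min\{m^{1/2},\kappa^{1/4}\}^{1+o(1)}R/T^2$.

## 6. Conclusion

For integrator chains of order at least two, we have determined the exponent of the least prescribed time in all regimes of dimension and conditioning. No deterministic timescale transformation, gain schedule or dither that respects the input bound can improve it. Measuring derivatives, or measuring while in motion, does not improve it either.

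The bounds match up to a factor $d^{o(1)}$. The controller relies on exact measurements and a drift-free plant, and no claim is made about its computational cost. Randomized controllers, measurement noise and unknown drift are left for future work.

## References

Abdel Aal, O.F., Chen, J., Viola, J., and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158, 111284.

Argue, C.J., Bubeck, S., Cohen, M.B., Gupta, A., and Lee, Y.T. (2019). A nearly-linear bound for chasing nested convex bodies. *Proc. SODA*.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 22, 366–389.

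Bubeck, S., Klartag, B., Lee, Y.T., Li, Y., and Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *Proc. SODA*.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., and Tian, K. (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.

Gupta, C., Balakrishnan, S., and Ramdas, A. (2021). Path length bounds for gradient descent and flow. *J. Machine Learning Research*, 22. arXiv:1908.01089.

Guzmán, C. and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31, 1–14.

Krstić, M. and Wang, H.-H. (2000). Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36, 595–601.

Lan, G. (2015). Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149, 1–45.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 307–358.

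Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Waterman, A., Dochain, D., and Guay, M. (2024). Prescribed time dual-mode extremum seeking control. arXiv:2405.06759.

Yilmaz, C.T., Diagne, M., and Krstić, M. (2024). Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.
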